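# An Elementary Proof of the Pseudodimension Bound for Two-Layer Neural Networks with Discrete Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-layer neural network with $W$ weights, a linear output unit, and hidden units that are all standard sigmoids or all Gaussian radial basis functions of unit width. We give a short, self-contained proof that, on the input set $\{-D,\ldots,D\}^n$, its Vapnik-Chervonenkis dimension and pseudodimension are less than $2W\log_2(15WD)$. This implies the bounds of Bartlett and Williamson, with smaller constants. Their proof rests on Warren's theorem from real algebraic geometry. Ours minimizes a regularized loss function and counts monomials, and needs only elementary analysis and linear algebra.

&nbsp;

How many examples a neural network needs in order to generalize is controlled by combinatorial dimensions of the class of functions it computes: the *Vapnik-Chervonenkis dimension* for classification [BEHW89], and the *pseudodimension* for regression [Hau92]. Bartlett and Williamson [BW96] proved that both are $O(W\log(WD))$ for two-layer sigmoid and radial basis function (RBF) networks with $W$ weights and integer inputs of magnitude at most $D$.

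Their argument changes variables so that the network becomes polynomial in its parameters, and then quotes a theorem of Goldberg and Jerrum [GJ93]. The difficulty lies in that theorem, which depends on Warren's bound [War68] for the number of connected components of the complement of a union of real hypersurfaces. The textbook treatment [AB99, Chapters 7 and 8] also counts connected components, with the help of Sard's theorem and Bézout's theorem. Rónyai, Babai and Ganapathy [RBG01] found a short linear algebra proof of the analogous bound for patterns of *zeros*, but shattering concerns patterns of *signs*.

In this note we keep the change of variables, in a slightly more economical form, and replace everything that follows it by a direct count. Given a pattern of signs, we minimize a loss function that penalizes wrong signs. The minimizer makes at most $W$ errors, and it solves a system of equations that depends only on where those errors are. The pattern is recovered from the minimizer and the list of errors. No connected components appear, and no result from algebraic geometry or differential topology is assumed. As far as we know, this use of a loss function to count sign patterns is new. The other ingredients are known, and their sources are given in the acknowledgements.

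Let $F$ be a class of real-valued functions on a set $X$. The pairs $(x_1,r_1),\ldots,(x_m,r_m)\in X\times\mathbb{R}$ are *shattered* by $F$ if each $s\in\{-1,1\}^m$ has some $f\in F$ with $s_t(f(x_t)-r_t)>0$ for all $t$. The pseudodimension $\dim_P(F)$ is the largest $m$ for which such pairs exist.

The Vapnik-Chervonenkis dimension $\mathrm{VCdim}(F)$ is the largest $m$ for which there are points $x_1,\ldots,x_m$ such that every subset of $\{1,\ldots,m\}$ has the form $\{t: f(x_t)\ge 0\}$ with $f\in F$. Choosing one $f$ for each subset, and taking every $r_t$ negative and close enough to zero, shows that $\mathrm{VCdim}(F)\le\dim_P(F)$.

**Definition 1** *The two-layer sigmoid and RBF networks with $n$ inputs and $k$ hidden units compute, at $x\in\mathbb{R}^n$,*

$$f_S(\theta,x)=a_0+\sum_{i=1}^k \frac{a_i}{1+e^{-(b_i\cdot x+b_{i0})}},\qquad f_{RBF}(\theta,x)=a_0+\sum_{i=1}^k a_i e^{-\|x-c_i\|^2}.$$

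*Here $a_i,b_{i0}\in\mathbb{R}$ and $b_i,c_i\in\mathbb{R}^n$, and $\theta\in\mathbb{R}^W$ lists the weights, so that $W=kn+2k+1$ for $f_S$ and $W=kn+k+1$ for $f_{RBF}$. The same symbols denote the function classes obtained as $\theta$ varies.*

**Theorem 2** *Let $D$ be a positive integer, and let $f$ be either $f_S$ or $f_{RBF}$, with inputs restricted to $X=\{-D,\ldots,D\}^n$. Then*

$$\mathrm{VCdim}(f)\le\dim_P(f)<2W\log_2(15WD).$$

Since $15<24e$, this contains both bounds of [BW96, Theorem 2], namely $2W\log_2(24eWD)$ for $f_S$ and $4W\log_2(24eWD)$ for $f_{RBF}$.

The proof uses two lemmas. The first counts the solutions of a special system of equations, and the second shows that sign patterns are encoded by such solutions. All polynomials are real, in variables $u=(u_1,\ldots,u_W)$, and degree means total degree.

**Lemma 3** *If $q_1,\ldots,q_W$ are polynomials of degree less than $N$, where $N\ge1$, then the system $u_j^N=q_j(u)$, $j=1,\ldots,W$, has at most $N^W$ solutions in $\mathbb{R}^W$.*

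**Proof** Let $Z$ be any finite set of solutions. Every real function on $Z$ is the restriction of a polynomial, because $\prod_{z'\in Z\setminus\{z\}}\|u-z'\|^2$ vanishes at all points of $Z$ except $z$. On $Z$, a monomial divisible by some $u_j^N$ equals a polynomial of lower degree. By induction on the degree, the $N^W$ monomials with all exponents less than $N$ therefore span the $|Z|$-dimensional space of functions on $Z$. □

**Lemma 4** *Let $p_1,\ldots,p_m$ be polynomials of degree at most $d$, where $d\geq 1$. Let $S$ be a set of sign sequences $s\in\{-1,1\}^m$, each having a point $w_s\in\mathbb{R}^W$ with $s_tp_t(w_s)>0$ for all $t$. Then*

$$|S|\le(2d+1)^W\sum_{\ell=0}^W 2^\ell\binom{m}{\ell}.$$

**Proof** We may assume that $S$ is nonempty, and that no $W+1$ of the polynomials have a common real zero. Indeed, a polynomial map $\mathbb{R}^W\to\mathbb{R}^{W+1}$ has an image of measure zero. (It is Lipschitz on any unit cube, so for every $M$ the image of that cube is covered by $M^W$ cubes of side $O(1/M)$, of total volume $O(1/M)$.) Hence, for almost every $\delta\in\mathbb{R}^m$, no $W+1$ of the polynomials $p_t-\delta_t$ vanish together. Replacing $p_t$ by $p_t-\delta_t$, for a small enough such $\delta$, preserves the finitely many inequalities $s_tp_t(w_s)>0$.

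Let $R(u)=\sum_{j=1}^W u_j^{2d+2}$ and $\rho=\max_{s\in S}R(w_s)$. If $I\subseteq\{1,\ldots,m\}$ has more than $W$ elements, then $\sum_{t\in I}p_t^2$ has a positive minimum on the compact set $\{u:R(u)\le\rho\}$. So we can fix $\epsilon>0$ such that

$$\sum_{t\in I}p_t(u)^2>\epsilon\rho\qquad\text{whenever } |I|>W \text{ and } R(u)\le\rho. \tag{1}$$

For $s\in S$, define the loss

$$L_s(u)=\sum_{t=1}^m\bigl(\min\{0,\,s_tp_t(u)\}\bigr)^2+\epsilon R(u).$$

It is continuous and tends to infinity with $\|u\|$, so we can choose a minimizer $v$. Let $I=\{t: s_tp_t(v)\le0\}$ be the set of errors at $v$. Then

$$\sum_{t\in I}p_t(v)^2+\epsilon R(v)=L_s(v)\le L_s(w_s)=\epsilon R(w_s)\le\epsilon\rho .$$

Thus $R(v)\le\rho$, and (1) shows that $|I|\le W$.

The function $y\mapsto(\min\{0,y\})^2$ is differentiable, with derivative $2\min\{0,y\}$. So the gradient of $L_s$ exists and vanishes at $v$. Since $s_t^2=1$, this says that

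$$v_j^{2d+1}=-\frac{1}{\epsilon(d+1)}\sum_{t\in I}p_t(v)\,\frac{\partial p_t}{\partial u_j}(v),\qquad j=1,\ldots,W.$$

These equations depend on $s$ only through $I$, and their right-hand sides have degree less than $2d+1$. By Lemma 3, each $I$ allows at most $(2d+1)^W$ points $v$.

Finally, $s$ is determined by $I$, $v$ and the signs $(s_t)_{t\in I}$, because $s_t$ is the sign of $p_t(v)$ for every $t\notin I$. Counting these triples, with $\ell=|I|\le W$, gives the bound. □

**Proof of Theorem 2** We first make the change of variables. For $f_S$, put $u_{ij}=e^{-b_{ij}}$ for $0\le j\le n$, and keep $a_0,\ldots,a_k$. For $f_{RBF}$, put $u_{ij}=e^{2c_{ij}}$ for $1\le j\le n$, put $\alpha_i=a_ie^{-\|c_i\|^2}$ for $1\le i\le k$, and keep $a_0$. Each case has $W$ new variables. For fixed $x\in X$, the monomials

$$A_i=\prod_{j=1}^n u_{ij}^{\max\{x_j,0\}},\qquad B_i=\prod_{j=1}^n u_{ij}^{\max\{-x_j,0\}}$$

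have degree at most $nD$, and hidden unit $i$ contributes

$$\frac{a_iB_i}{B_i+u_{i0}A_i}\ \text{ to } f_S,\qquad \frac{e^{-\|x\|^2}\alpha_iA_i}{B_i}\ \text{ to } f_{RBF}.$$

In both cases the numerator and denominator have degree at most $nD+1$, and the denominator is positive for every $\theta$. For fixed $r\in\mathbb{R}$, multiplying $f(\theta,x)-r$ by the $k$ denominators therefore preserves its sign. The result is a polynomial in the new variables, of degree at most $k(nD+1)+1\le WD$.

Now suppose that $m\ge1$ pairs $(x_t,r_t)$ are shattered. The corresponding $m$ polynomials satisfy the hypothesis of Lemma 4 with $S=\{-1,1\}^m$ and $d=WD$. Since $2d+1\le 3WD$, and $2^\ell\le5^W(2/5)^\ell$ for $\ell\le W$, we obtain

$$2^m\le(3WD)^W\,5^W\sum_{\ell=0}^m\binom{m}{\ell}\Bigl(\frac25\Bigr)^{\ell}=(15WD)^W\Bigl(\frac75\Bigr)^m<(15WD)^W\,2^{m/2}.$$

Hence $m<2W\log_2(15WD)$. □

The bound also holds for partially connected networks, in which hidden unit $i$ reads only $n_i$ of the inputs and $W$ counts the weights that are present. The degree is then at most $1+\sum_i(n_iD+1)\le WD$, and the rest of the proof is unchanged. The integrality of the inputs is used only in the change of variables, and the theorem makes no claim about arbitrary real inputs.

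**Acknowledgements**

The exponential substitution and the clearing of denominators are due to Bartlett and Williamson [BW96]. Lemma 4 is a version of Warren's bound on sign patterns [War68], whose proof also uses small shifts to put the polynomials in general position. Adding a sum of high even powers, so that the critical point equations have pure powers as leading terms, is a standard device in algorithmic real algebraic geometry [BPR06], and Lemma 3 is the standard count for such systems. Meiburg [Mei26, Section 2.2] recently applied this device to the minimizer of a sum of squares, in order to decide real feasibility. Describing a labelling by a few examples and some side information is the sample compression idea of Littlestone and Warmuth [LW86], and the loss $L_s$ is modelled on that of soft-margin classifiers [CV95].
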